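# `Softmax` Cannot Forget (Until Its Logits Reach $n^{2/(d+1)}$)

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention with bounded logits disperses on long inputs. The usual remedy multiplies the logits by a slowly growing function of the length $n$, such as $\log n$. We determine, for every finite-state task, how fast this factor has to grow in a causal Transformer with head dimension $d$. There are only two answers. If the task must repeatedly overwrite information, as in returning the previous token, a flip-flop or a carry, then $n^{2/(d+1)\pm o(1)}$ is necessary and sufficient. The lower bound allows arbitrary positional encodings and feedforward maps, and any depth, head count, value dimension and precision of size $n^{o(1)}$. Every other finite-state task can be solved with *uniform* attention in depth $O(\log n)$. Below the critical scale, this depth is optimal for non-solvable groups such as $S_5$, with no complexity assumption. Both lower bounds come from one structural theorem: below the critical scale, a Transformer behaves as a small reversible machine.

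## 1 Motivation

Veličković et al. (2025) proved that the attention coefficients of a fixed Transformer decay like $1/n$ on inputs of length $n$, so that sharp circuits eventually break. They proposed lowering the temperature as a stopgap. Several long-context methods do this by multiplying the logits by a power of $\log n$ (Chiang & Cholak, 2022; Peng et al., 2024; Nakanishi, 2025).

Logarithmic scaling does let a head find the maximum over a finite vocabulary. Which other computations does it rescue, and what temperature do the rest need? Showing that one head is blurred cannot settle this, since a deep network might recover a sharp answer from many blurred measurements. We answer the question for whole networks and for all finite-state tasks.

A *finite-state task* is a Mealy machine $\mathcal A$ with alphabet $\Sigma$ and state set $\mathcal Q$. In state $r$, on the letter $a$, it emits a symbol depending on $(r,a)$ and moves to the state $ra$. We always take $\mathcal A$ minimal: all states are reachable, and any two give different final outputs on some nonempty word, which can be chosen of length at most $|\mathcal Q|$. Recognising a regular language on every prefix is a special case. The *transition monoid* consists of the maps $\mathcal Q\to\mathcal Q$ induced by words.

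We say that $\mathcal A$ **forgets** if there are states $r_0\ne r_1$ and a letter $a$ such that $r_0a=r_1a$, and $r_0$, $r_1$ and $r_0a$ lie in one strongly connected component.

Returning the previous token, returning the last bit written (the flip-flop), and binary addition with carry all forget. The running maximum, parity, bounded-depth bracket matching and products in a finite group do not.

**Key Theoretical Result.** Let $\beta$ be the inverse temperature and $d$ the query-key dimension. Call a family of Transformers, one for each context length $n$, *moderate* if its total number of heads, value dimension and precision are $n^{o(1)}$. The definitions are in the primer below.

**Theorem 1.1 (the temperature of a finite-state task).** *Fix $d\ge1$ and a finite-state task $\mathcal A$.*

1. *If $\mathcal A$ forgets, every moderate family computing it has $\beta\ge n^{2/(d+1)-o(1)}$.*
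2. *Some moderate family computes $\mathcal A$ with $\beta=O(n^{2/(d+1)}\log n)$. Its depth can be kept below any given function tending to infinity.*
3. *If $\mathcal A$ does not forget, some moderate family computes it in depth $O(\log n)$ with all attention uniform.*
4. *If the transition monoid contains a non-solvable group, every moderate family computing $\mathcal A$ with $\beta\le n^\gamma$, for a fixed $\gamma<2/(d+1)$, has depth $\Omega(\log n)$.*

So the class of solvable tasks is the same for uniform attention, for logarithmic scaling and for every exponent below $2/(d+1)$. Above that exponent it contains all finite-state tasks.

**Background.** Hahn (2020) showed that each token has vanishing influence when logits are bounded. S. Chen et al. (2025) identify $\log n$ as the critical scaling for one layer acting on nearly equidistant tokens. Bruno et al. (2026) find a polynomial, dimension-dependent scale for one query against random keys. Yang et al. (2024) show that inverse temperature $O(n)$ suffices for the previous token and the flip-flop. Parts 1 and 2 give the exact exponent over all moderate networks.

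Regular languages have been classified for fixed-precision Transformers (Li & Cotterell, 2025; see also Nowak et al., 2026) and for the C-RASP model of length generalisation (X. Huang et al., 2025; Yang et al., 2026). Those results concern constant depth and restricted positional information. Liu et al. (2023b) documented flip-flop failures experimentally.

With sharp attention, logarithmic depth suffices for all automata (Liu et al., 2023a; Merrill & Sabharwal, 2025). The standard argument against constant depth assumes $\mathsf{TC}^0\ne\mathsf{NC}^1$ (Merrill & Sabharwal, 2023). The unconditional bounds of L. Chen et al. (2024) rest on communication between blocks of tokens, of which a finite-state task needs only a constant amount.

Our obstruction is instead that a reversible machine must keep whatever it appears to erase (Landauer, 1961). Ambainis et al. (2002) used this against quantum automata, and our backward decoding follows theirs. The forgetting pattern is the forbidden pattern of reversible automata (Holzer et al., 2015). The new steps are to connect this obstruction to `softmax` with the exact exponent, and to determine the depth needed for non-solvable groups.

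**Primer on Transformers and Precision.** Fix a context length $n\ge8$ and $\beta\ge1$. A Transformer has $L$ layers and $N\ge L$ heads in total. It accepts inputs $x$ of every length up to $n$. The initial state $h_t^0$ is a function of $(t,x_t)$. Each head of layer $l$ maps $(t,h_t^{l-1})$ to
$$\mathbf q_t\in[-\beta,\beta]^d,\qquad \mathbf k_t\in[-1,1]^d,\qquad \mathbf v_t\in[-1,1]^m,$$
so the inverse temperature is absorbed in the query. The head returns
$$\mathbf o_t=\Big(\frac1{Z_t}\sum_{j\le t}e^{\langle \mathbf q_t,\mathbf k_j\rangle}\mathbf v_j,\ \ \ln Z_t\Big),\qquad Z_t=\sum_{j\le t}e^{\langle \mathbf q_t,\mathbf k_j\rangle}.$$
The state $h_t^l$ is a function of $t$, $h_t^{l-1}$ and the layer's head outputs at $t$. A readout maps $(t,h_t^L)$ to a probability vector $y_t$ on output symbols. The Transformer *computes* $\mathcal A$ if every $y_t$, on every input, gives the correct symbol probability at least $2/3$.

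All token-wise maps are arbitrary, everywhere-defined functions and may depend on $n$. This covers absolute and rotary encodings, residual connections and feedforward networks of any size.

In an *$\eta$-run*, every head output may be perturbed by up to $\eta$ in each coordinate before it is used. A Transformer has *precision* $p$, an integer with
$$p\ge d+\ln(8n\beta),$$
if every $e^{-p}$-run gives outputs within $1/n$ of the exact ones, coordinatewise. A family is *moderate* if $Nmp=n^{o(1)}$.

Some precision bound is needed: with $p$ of order $n$, one uniform head can encode the whole prefix in a single number. Ordinary real-valued models satisfy our bound automatically.

**Proposition 1.2 (Lipschitz models need little precision).** *If the maps to $(\mathbf q/\beta,\mathbf k,\mathbf v)$, the state updates and the readout are $\Lambda$-Lipschitz in the sup norm, with $\Lambda\ge1$, then one can take $p=O(d+\log n+L\log(2d\beta\Lambda))$.*

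The proof is in Appendix A. A standard model with fixed weights, bounded encodings and stabilised layer normalisation has activations in a compact set. After rescaling and clipping, it is therefore moderate under every polynomially bounded inverse temperature.

Entropy-adaptive temperature is covered too. A head's entropy is $\ln Z_t$ minus the inner product of $\mathbf q_t$ with the attention-weighted mean key. Two layers can thus apply any Lipschitz rule for choosing the inverse temperature from the entropy.

Below, $C$ denotes absolute constants, $|\cdot|$ on vectors is the Euclidean norm, and entropies are in nats.

## 2 Reversibility in `softmax` and Transformers

Linear attention keeps running sums (Katharopoulos et al., 2020), and a running sum can be rewound by subtraction. We will express `softmax` attention through as few running sums as possible.

Local polynomial expansions are standard in fast kernel and attention algorithms (Greengard & Strain, 1991; Alman & Song, 2023). So is discarding keys far below the top score (Gupta et al., 2026). The charts below also appear in Z. Huang & Chen (2026). What we need in addition is a count of the expansions that matter *at any time* as keys arrive. We obtain it by indexing a query-key pair by its sum, as in Minty's (1962) parametrisation of monotone maps.

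**Lemma 2.1 (few tiles ever matter).** *The set $[-\beta,\beta]^d\times[-1,1]^d$ can be partitioned into $e^{O(p^2)}$ product sets $\tau=Q_\tau\times K_\tau$, called tiles, with the following properties.*

*(i) On each tile,*
$$\langle \mathbf q,\mathbf k\rangle=\lambda_\tau(\mathbf q)+\langle\zeta_\tau(\mathbf q),\xi_\tau(\mathbf k)\rangle,\qquad \zeta_\tau(\mathbf q),\,\xi_\tau(\mathbf k)\in[0,1]^d.$$

*(ii) Given keys $\mathbf k_1,\dots,\mathbf k_n$ and any query $\mathbf q$, call $(\mathbf q,\mathbf k_j)$ heavy at time $t\ge j$ if*
$$\langle \mathbf q,\mathbf k_j\rangle\ge\max_{i\le t}\langle \mathbf q,\mathbf k_i\rangle-2p.$$
*At most $\beta^{(d+1)/2}(Cp)^{d+2}$ tiles contain a pair that is heavy at some time.*

The number of relevant tiles thus depends on $n$ only through $p$.

*Proof.* **Charts.** Given $\mathbf q$, let $\rho<2\beta$ be the least power of two that is at least $\max(1,\|\mathbf q\|_\infty)$. Write $\mathbf q=s\rho\mathbf u$ with $\|\mathbf u\|_\infty=1$ and $s\in[0,1]$, fixing $\mathbf u$ arbitrarily if $\mathbf q=0$. Then $s>1/2$ unless $\rho=1$.

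Let $i$ be the first index with $|u_i|=1$. The *chart* of $\mathbf q$ is $(i,u_i,\rho)$. There are at most $2d(\log_2\beta+2)\le4p^2$ charts. Writing $-i$ for deletion of coordinate $i$, put
$$\mathbf a=\sqrt\rho\,\mathbf u_{-i},\qquad \mathbf b=\sqrt\rho\,\mathbf k_{-i},\qquad c=\rho u_ik_i.$$
Then $\langle \mathbf q,\mathbf k\rangle=s(\langle\mathbf a,\mathbf b\rangle+c)$.

**Tiles.** The tile of $(\mathbf q,\mathbf k)$ is specified by the chart and by
$$A=\lfloor\mathbf a\rfloor,\qquad B=\lfloor\mathbf b\rfloor,\qquad \ell=\lfloor c+\langle A,\mathbf b\rangle\rfloor.$$
The query determines the chart and $A$. Given these, the key determines $B$ and $\ell$, so tiles are product sets. The entries of $A$ and $B$ are at most $2\sqrt\rho$ in absolute value, and $|\ell|\le2d\rho$. Hence there are $e^{O(p^2)}$ tiles. Property (i) holds with
$$\lambda=s(\langle\mathbf a-A,B\rangle+\ell),\qquad \zeta=s(\mathbf a-A,\ 1),\qquad \xi=(\mathbf b-B,\ c+\langle A,\mathbf b\rangle-\ell).$$

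**Counting.** Fix a chart, and label each tile by
$$D=A+B,\qquad \omega=2\ell+|B|^2.$$
There are at most $(9\sqrt\rho)^{d-1}\cdot17d\rho$ labels, and a tile is determined by its label and $B$. For a pair in the tile, define
$$\psi=c+\langle D,\mathbf b\rangle-\tfrac12|\mathbf b|^2=\tfrac12\omega+\xi_d-\tfrac12|\mathbf b-B|^2.$$

Take pairs $(\mathbf q,\mathbf k)$ and $(\mathbf q',\mathbf k')$ with the same label, heavy at times $t\le t'$. The last formula gives $\psi'-\psi\le d$.

The key $\mathbf k$ is still present at time $t'$, so $\langle\mathbf q',\mathbf k'-\mathbf k\rangle\ge-2p$. With $\Delta=\mathbf b'-\mathbf b$, it follows that
$$\langle\mathbf a',\Delta\rangle+c'-c\ge-4p.$$
For $\rho>1$ this uses $s'>1/2$. For $\rho=1$ the left side is $\langle\mathbf u',\mathbf k'-\mathbf k\rangle\ge-2d$.

Now eliminate $c$ and $c'$ using $\psi$ and $\psi'$. Since $\mathbf a'+\mathbf b'-D\in[0,2)^{d-1}$,
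$$-4p\le\psi'-\psi+\langle\mathbf a'+\mathbf b'-D,\Delta\rangle-\tfrac12|\Delta|^2\le d+\big(4d+\tfrac14|\Delta|^2\big)-\tfrac12|\Delta|^2.$$
As $d\le p$, we get $|\Delta|\le6\sqrt p$. Heavy pairs with a given label therefore have at most $(8\sqrt p)^{d-1}$ values of $B$. Multiplying by the numbers of labels and charts proves (ii). ∎

A *cascade of depth $L$* has states $S=(S^1,\dots,S^L)$, where each $S^l$ is a vector of integer counters, and starts at $0$. On reading $a$ at time $t$, it applies a map of the form
$$S^l\ \longmapsto\ S^l+F_{t,a,l}(S^1,\dots,S^{l-1}),\qquad l=1,\dots,L.\tag{1}$$

We call such maps *triangular*. They are bijections and form a group. This group has derived length at most $L$: maps that fix the first $l-1$ components act on the $l$-th by commuting translations, so their commutators fix the first $l$.

**Theorem 2.2 (Transformers are reversible cascades).** *For a Transformer of precision $p$, put*
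$$M=Nm\,\beta^{(d+1)/2}(Cp)^{2d+3}.\tag{2}$$
*There is a list of at most $2^M$ cascades of depth $L$, each with at most $2^M$ reachable states, and an assignment of an index $\chi(x)$ in this list to every $x\in\Sigma^n$, with the following property.*

*Let $S_t(x)$ be the state of cascade $\chi(x)$ after reading $x_{\le t}$. For every $t$ and nonempty word $z$ with $t+|z|\le n$, the Transformer's last output on $x_{\le t}z$ is within $1/n$ of a probability vector determined by $(\chi(x),t,S_t(x),z)$.*

In other words, a small machine that can be run backwards holds everything the Transformer could later reveal about a prefix.

*Proof.* **The cascades.** A *layout* gives each head a set of at most $\beta^{(d+1)/2}(Cp)^{d+2}$ tiles. Fix a layout and write $\bar{\mathbf v}=(1,\mathbf v)$, with coordinates $0,\dots,m$.

A head has one counter for each of its tiles $\tau$, each multi-index $\alpha\in\mathbb N^d$ of total degree at most $5p$, and each $i\in\{0,\dots,m\}$. A key-value pair adds
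$$\big\lfloor e^{3p}\,\xi_\tau(\mathbf k)^\alpha\,\bar v_i\big\rfloor$$
to this counter if $\mathbf k\in K_\tau$, and adds nothing otherwise. A query reads from the head's counters the numbers
$$R_i(\mathbf q,S)=e^{-3p}\sum_{\tau:\ \mathbf q\in Q_\tau}e^{\lambda_\tau(\mathbf q)}\sum_\alpha\frac{\zeta_\tau(\mathbf q)^\alpha}{\alpha!}\,S_{\tau,\alpha,i}.$$

To process a token, go through the layers in order. In each head, add the current key-value pair and use $\big((R_1,\dots,R_m)/R_0,\ \ln R_0\big)$ as the output, or $0$ if $R_0\le0$. The increments in layer $l$ depend only on the time, the letter and the counters of lower layers. The update therefore has the form (1).

Naming a tile takes $O(p^2)$ bits. Each tile has at most $(m+1)(5p+1)^d$ counters, and their reachable values take $O(p)$ bits each. This gives both bounds of $2^M$.

**The assignment.** Given $x$, choose its layout layer by layer. Once the lower layers are fixed, processing $x$ determines the keys of each head in the next layer. Give that head all tiles containing a pair that is ever heavy for these keys. Lemma 2.1(ii) shows that this is allowed.

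**Accuracy.** Fix a head, a time $t$ and any query $\mathbf q$. Put $U_i=\sum_{j\le t}e^{\langle\mathbf q,\mathbf k_j\rangle}\bar v_{j,i}$.

If the tile of $(\mathbf q,\mathbf k_j)$ is absent from the layout, the pair is not heavy, and its omitted term is at most $e^{-2p}U_0$ in absolute value.

If the tile is present, the term is counted once, through the Taylor series of $e^{\langle\zeta,\xi\rangle}$. Since $0\le\langle\zeta,\xi\rangle\le d$, truncating that series costs at most $e^{-5p+ed}\le e^{-2p}$. Rounding costs at most $e^{-3p+d}\le e^{-2p}$. Both errors are multiplied by $e^{\lambda}\le e^{\langle\mathbf q,\mathbf k_j\rangle}$. Altogether,
$$|R_i(\mathbf q,S_t)-U_i|\le(n+2)e^{-2p}U_0\le\tfrac14e^{-p}U_0.\tag{3}$$
As $|U_i|\le U_0$, the head output is accurate to $e^{-p}$. So the cascade performs an $e^{-p}$-run on $x_{\le t}$.

Continue this run on $z$ by adding the exact terms of the new positions to $R(\mathbf q,S_t)$. The relative error bound persists, because (3) holds for all queries and new positions only increase the normaliser. We obtain an $e^{-p}$-run on $x_{\le t}z$ whose last output depends only on the layout, $t$, $S_t$ and $z$. The definition of precision finishes the proof. ∎

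**Theorem 2.3 (forgetting fails below the critical scale).** *Suppose $\mathcal A$ forgets. For large $n$, there are $J=\Omega_{\mathcal A}(n)$ and an input distribution with two equally likely correct final outputs such that every Transformer gives the correct one expected probability at most*
$$\frac12+\frac1n+\sqrt{M/J}.$$

Accuracy is thus asymptotically no better than chance whenever $M=o(n)$.

*Proof.* Let $r=r_0a=r_1a$ witness forgetting. For $b\in\{0,1\}$, choose a word $w_b$ leading from $r$ to $r_b$. Suitable positive powers of the loops $w_0a$ and $w_1a$ have equal length. Write these powers as $u_0a$ and $u_1a$, so that $u_b$ leads from $r$ to $r_b$.

Let $w$ lead from the initial state to $r$. Let $z$ give distinct final outputs $\sigma_0,\sigma_1$ from $r_0,r_1$. For independent fair bits $b_1,\dots,b_J$, set
$$x=w\,u_{b_1}a\,u_{b_2}a\cdots u_{b_J}a,\qquad J=\Big\lfloor\frac{n-|w|-|z|}{|u_0|+1}\Big\rfloor,$$
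padded to length $n$ with a fixed letter. Let $t_i$ be the position where $u_{b_i}$ ends. The test input is $x_{\le t_i}z$ for a uniformly random $i$, and its correct output is $\sigma_{b_i}$.

Put $\Xi=(\chi(x),S_n(x))$, which takes at most $2^{2M}$ values. The bits $b_{>i}$ determine $x_{>t_i}$. Inverting the cascade's steps therefore recovers $S_{t_i}(x)$ from $(\Xi,b_{>i})$. By Theorem 2.2, the test output is within $1/n$ of a probability vector depending only on $(\Xi,b_{>i})$.

Let $I_i=I(b_i;\Xi,b_{>i})=I(b_i;\Xi\mid b_{>i})$. If $b_i$ were independent of $(\Xi,b_{>i})$, that vector would give $\sigma_{b_i}$ expected mass at most $1/2$. By Pinsker's inequality, its actual expected mass is at most $1/2+\sqrt{I_i/2}$. The chain rule gives $\sum_iI_i\le H(\Xi)\le2M$, and concavity of the square root completes the proof. ∎

Computing $\mathcal A$ therefore requires $M=\Omega(n)$. By (2), this proves part 1 of Theorem 1.1.

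**Corollary 2.4 (short sliding windows do not rescue the flip-flop).** *Let the state update in layer $l$ also read the previous $w_l$ states of layer $l-1$, and put $W=\sum_lw_l$. For the task of returning the last bit in a word over $\{0,1,\bot\}$, Theorem 2.3 holds with $J=\lfloor(n-1)/(W+2)\rfloor$, provided $J\ge1$.*

*Proof.* Build the layout and counters as in Theorem 2.2. Suppose we know the layout, the final counters and the tokens from position $t-W$ onwards. We claim that we then know the states of layer $l-1$ from position $t-(w_l+\dots+w_L)$ onwards. This is clear for $l=1$. Inductively, these states give the increments of layer $l$, then its counters by subtraction, then its states from $w_l$ positions later.

This information suffices to continue the run from time $t$ on any word. Now repeat the preceding proof with $x=b_1\bot^{W+1}\cdots b_J\bot^{W+1}$, $t_i=i(W+2)$ and $z=\bot$. ∎

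## 3 Critical Temperature

The exponent in Lemma 2.1 can be attained by placing keys on a stack of paraboloids. This extends the one-dimensional parabolic lookup described by Yang et al. (2024).

**Lemma 3.1 (a head that forgets efficiently).** *Fix a set of marked positions. One head with $\beta=O(d\,n^{2/(d+1)}\log n)$ can put weight at least $7/8$ on the latest marked position $j\le t$, at every $t$ for which one exists.*

*Proof.* Put $R=\lceil n^{1/(d+1)}\rceil$. Assign to the marked positions, in lexicographic order, distinct pairs
$$(\ell,\mathbf g)\in\{0,\dots,R^2-1\}\times\{0,\dots,R-1\}^{d-1}.$$
Give them the keys $\big(\mathbf g/R,\ (\ell-|\mathbf g|^2)/(dR^2)\big)$. Give unmarked positions the key $(\mathbf 0,-1)$.

If the latest marked position has the pair $(\ell_*,\mathbf g_*)$, use the query $\ln(8n)\cdot(2R\mathbf g_*,\,dR^2)$. In units of $\ln(8n)$, a marked position scores
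$$|\mathbf g_*|^2+\ell-|\mathbf g-\mathbf g_*|^2,$$
and an unmarked one scores $-dR^2$. Every earlier marked position has $\ell<\ell_*$, or has $\ell=\ell_*$ and $\mathbf g\ne\mathbf g_*$. So the target wins by at least one unit, and the other positions have total weight at most $1/8$. ∎

Such heads can run the parallel scan of Sklansky (1960).

**Proposition 3.2 (the critical scale suffices).** *For every $\mathcal A$ and integer $b\ge2$, a Transformer computes $\mathcal A$ with $\lceil\log_bn\rceil$ layers, $b-1$ heads per layer, $m=O_{\mathcal A}(1)$, $p=O(d+\log n)$ and $\beta=O(d\,n^{2/(d+1)}\log n)$.*

*Proof.* At level $i$, divide the positions into blocks of length $b^i$, numbered from $0$. Position $t$ stores the map $\mathcal Q\to\mathcal Q$ induced by the letters strictly before it in its block. At level $0$ this is the identity.

For $0\le c\le b-2$, head $c$ marks the last position of every block numbered $c$ modulo $b$. That position supplies a one-hot code of its whole block's map. Rounding the head output recovers the latest code exactly, even after a perturbation of $1/8$.

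A position in a block numbered $c'$ modulo $b$ composes the maps from heads $0,\dots,c'-1$ with its own. This gives its map at level $i+1$. After the last layer, position $t$ knows the state before $x_t$, and hence the output. ∎

Taking $b=\lceil n^{1/L}\rceil$ with $L\to\infty$ proves part 2 of Theorem 1.1. The constants above do not depend on $d$, so we can also let the heads grow.

**Corollary 3.3 (the dimension that logarithmic scaling needs).** *Suppose $\mathcal A$ forgets and $d\le\operatorname{polylog}n$. Then $\mathcal A$ can be computed with $N,m,p,\beta\le\operatorname{polylog}n$ if and only if $d=\Omega(\log n/\log\log n)$.*

*Proof.* Necessity follows from $\Omega(n)\le M\le(\log n)^{O(d)}$. Sufficiency is Proposition 3.2 with $b=2$. ∎

## 4 How Does Reversibility Interact with Depth?

The scan above begins by reading the previous token at a constant fraction of positions. Below the critical scale, even group products therefore need another algorithm.

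A uniform head lets position $t$ count the occurrences of any feature in its prefix, by multiplying the average by $t$ and rounding. This is exact under perturbations of $1/(8n)$. It turns out that counting is enough.

**Proposition 4.1 (counting computes all group products).** *For every finite group $G$, there are $O_G(\log n)$ uniform-attention layers, each with one head and $m=O_G(1)$, that compute $a_1\cdots a_t$ at every position $t$ of a sequence in $G$.*

The proof is in Appendix B. It repeats one block of layers, which turns about half of the remaining letters into the identity each time.

**Theorem 4.2 (tasks that do not forget need no sharpness).** *If $\mathcal A$ does not forget, it is computed with uniform attention, $L=N=O(\log n)$, $m=O(1)$ and $p=O(d+\log n)$.*

*Proof.* Each letter $a$ acts injectively on those states of a strongly connected component that it keeps in the component. Extend these partial injections to a permutation $\pi_a$ of $\mathcal Q$. By Proposition 4.1, position $t$ obtains $g_t=\pi_{x_1}\cdots\pi_{x_t}$, acting on the right. It also knows $g_{t-1}=g_t\pi_{x_t}^{-1}$.

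Let $r_t$ be the state after $t$ letters, and put $\iota_t=r_tg_t^{-1}$. This changes only at the times $T_1<T_2<\cdots$ when the run changes component, and there are fewer than $|\mathcal Q|$ of those. Put $T_0=0$, and set missing times to $\infty$.

After round $i$, each position $t$ will know whether $t>T_i$, and will know $\iota_{\min(t-1,T_i)}$. This holds for $i=0$.

In the next round, each $t>T_i$ guesses that $r_{t-1}=\iota_{T_i}g_{t-1}$. It raises a flag if $x_t$ takes this guess out of its component. The guess is correct for $T_i<t\le T_{i+1}$, so the first flag is at $T_{i+1}$. One layer counts flags, which tells each position whether it lies before, at or after $T_{i+1}$. A second layer broadcasts $\iota_{T_{i+1}}$ from that position to the later ones.

After $|\mathcal Q|$ rounds, every position knows $\iota_{t-1}$, hence $r_{t-1}$ and its output. ∎

This proves part 3 of Theorem 1.1. For the matching lower bound, we find a step at which the cascade gains almost no entropy. We then run that step forwards and backwards to form iterated commutators, in the spirit of Barrington (1989).

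**Theorem 4.3 (non-solvable groups need logarithmic depth).** *Suppose the transition monoid of $\mathcal A$ contains a non-solvable group. There is a constant $C_{\mathcal A}$ such that, for large $n$, every Transformer computing $\mathcal A$ has*
$$M\ge n/C_{\mathcal A}^{\,L}.$$

Each layer thus saves at most a constant factor. Under the hypotheses of part 4 of Theorem 1.1 we have $M\le n^{1-\Omega(1)}$, so $L=\Omega(\log n)$.

*Proof.* **Inputs.** The derived series of the non-solvable group ends in a nontrivial group $G$ with $G=[G,G]$. Its identity $e$ is an idempotent map, and $G$ acts faithfully by permutations on $\mathcal Qe$. Choose an orbit $O$ with $|O|\ge2$.

There are words $u_g$ of one common length representing the elements $g\in G$. To see this, take a nonempty word of length $\ell$ representing $e$. The pairs $(|u|\bmod\ell,\ g)$ with $u$ representing $g$ form a subgroup of $\mathbb Z_\ell\times G$ that projects onto $G$. Its commutator subgroup is $\{0\}\times G$. So every $g$ has a word of length divisible by $\ell$, and we can pad with copies of the word for $e$.

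Let $w$ lead from the initial state into $O$. Consider the inputs $w\,u_{g_1}\cdots u_{g_J}$ with $J=\Omega(n)$, padded to length $n$ by at least $|\mathcal Q|$ fixed letters. Theorem 2.2 assigns one and the same cascade to at least $2^{-M}|G|^J$ of them. Draw $(g_1,\dots,g_J)$ uniformly from this set.

Let $V_i=(S_i,r_i)$ be the states of the cascade and of $\mathcal A$ after $w$ and $i$ blocks. On this set of inputs, **$S_i$ determines $r_i$**. Otherwise, a word distinguishing two possible values of $r_i$ would force one probability vector to give two symbols mass at least $2/3-1/n>1/2$ each.

**A step with little entropy gain.** Define the nonnegative quantities
$$\delta_i=\ln|G|-H(g_i\mid V_{i-1}),\qquad \delta_i'=\ln|G|-H(g_i\mid V_i).$$
Since $V_{i-1}$ is a function of $g_{<i}$,
$$\sum_i\delta_i\le J\ln|G|-H(g_1,\dots,g_J)\le M.$$
Reversibility gives $H(V_{i-1},g_i)=H(V_i,g_i)$. Hence $\delta_i'=\delta_i+H(V_i)-H(V_{i-1})$, and $\sum_i\delta_i'\le M+H(V_J)\le2M$. Fix $i$ with $\delta_i+\delta_i'\le\varepsilon:=3M/J$.

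Reading $u_g$ in block $i$ applies a permutation
$$\sigma_g:(S,r)\mapsto(S\gamma_g,\ rg),\qquad r\in O,$$
where $\gamma_g$ is triangular. Let $\mu$ and $\mu'$ be the laws of $V_{i-1}$ and $V_i$.

The quantity $\delta_i$ is the relative entropy of the law of $(V_{i-1},g_i)$ from $\mu\times\mathrm{Unif}(G)$. Likewise, $\delta_i'$ is that of $(V_i,g_i)$ from $\mu'\times\mathrm{Unif}(G)$. The bijection $(V,g)\mapsto(V\sigma_g,g)$ carries the first pair to the second. Pinsker's inequality and the triangle inequality now give
$$\frac1{|G|}\sum_g\mathrm{TV}(\mu\sigma_g,\mu')\le\sqrt{\delta_i/2}+\sqrt{\delta_i'/2}\le\sqrt\varepsilon.$$
Consequently each $\phi_g=\sigma_g\sigma_e^{-1}$, and also its inverse, moves $\mu$ by at most $|G|\sqrt\varepsilon$ in total variation. It acts as a triangular map on $S$ and as $g$ on $r$.

**Commutators.** Choose $\kappa$ such that every element of $G$ is a product of at most $\kappa$ commutators. By induction on $l$, each $g\in G$ is induced on $O$ by a product of at most $(4\kappa)^l$ maps $\phi_h^{\pm1}$ that lies in the $l$-th derived subgroup of $\langle\phi_h:h\in G\rangle$.

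For $l=L$, this product fixes $S$. So for every $g$, the map $(S,r)\mapsto(S,rg)$ moves $\mu$ by at most $(4\kappa)^L|G|\sqrt\varepsilon$.

Since $S$ determines $r$ on the support of $\mu$, this map takes a point out of the support whenever $rg\ne r$. For uniform $g$, that has probability $1-1/|O|\ge1/2$. Some $g$ therefore moves $\mu$ by at least $1/2$. We conclude that
$$M\ge\frac{J}{12\,|G|^2(4\kappa)^{2L}}.\qquad∎$$

For solvable groups, constant depth suffices (Liu et al., 2023a; see also the end of Appendix B). The depth of a finite group's word problem below the critical scale is therefore $\Theta(1)$ if the group is solvable and $\Theta(\log n)$ otherwise.

## 5 Conclusions

The maximum task used to exhibit dispersion lies on the easy side of a dichotomy. Among finite-state tasks, those that need sharp attention are exactly those that forget. They all need the same inverse temperature, $n^{2/(d+1)\pm o(1)}$, which no polylogarithmic schedule reaches in fixed dimension.

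The result has the following limits.

- **It is asymptotic.** The factor $(Cp)^{2d+3}$ makes the bounds vacuous at today's head dimensions and context lengths. Corollary 3.3 gives the order of dimension at which the obstruction disappears.
- **It concerns expressivity.** We do not treat training or chain of thought, and the constructions may depend on the context length.
- **Other mechanisms can escape it.** Linear recency biases and forget gates create logit differences of order $n$. Sparse and stick-breaking attention lie outside our model.
- **One depth question remains.** For a general task that does not forget and whose transition monoid contains only solvable groups, we prove depth $O(\log n)$ but do not determine the optimum.

## A Proof of Proposition 1.2

Let $\epsilon_l$ be the largest sup-norm difference between the states of layer $l$ in the exact run and in an $\eta$-run. Thus $\epsilon_0=0$.

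The logits in layer $l$ differ by at most $\delta=2d\beta\Lambda\epsilon_{l-1}$. Such a change moves $\ln Z_t$ by at most $\delta$ and the vector of attention coefficients by at most $2\delta$ in $\ell_1$. The values move by at most $\Lambda\epsilon_{l-1}$. Hence
$$\epsilon_l\le\Lambda\,(5d\beta\Lambda\,\epsilon_{l-1}+\eta),$$
and induction gives $\epsilon_l\le(6d\beta\Lambda^2)^l\eta$. The outputs differ by at most $\Lambda\epsilon_L$. This is at most $1/n$ once $\ln(1/\eta)\ge L\ln(6d\beta\Lambda^2)+\ln(\Lambda n)$. ∎

## B Proof of Proposition 4.1

The proof combines the telescoping products of Kilian (1988) with random contraction in the style of Miller & Reif (1985). Let $k=|G|\ge2$. Call a position *live* if its current letter is not the identity. We use constants $K$ and $T$, chosen below, and put $P=2Kk$.

**One layer.** A *schedule* is a map $\theta:\mathbb Z_K\to G\setminus\{1\}$. With one uniform head, position $t$ obtains the counts
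$$n_g(t)=\#\{j\le t:a_j=g\},\qquad g\ne1.$$
Since it knows $a_t$, it also obtains $n_g(t-1)$. Let $\nu(t)=\sum_gn_g(t)$ be the *rank* of $t$, and define
$$c_t=g^{\,n_g(t)}\quad\text{for }g=\theta\big(\lceil\nu(t)/2\rceil\bmod K\big).$$
Thus $c_0=1$, and $c_t$ depends only on the counts modulo $P$.

Position $t$ replaces its letter by $a_t'=c_{t-1}a_tc_t^{-1}$. Telescoping gives
$$a_1\cdots a_t=(a_1'\cdots a_t')\,c_t.\tag{4}$$
It also keeps a correction $b_t$, initially $1$, and replaces it by $c_tb_t$. By (4), the current prefix product times $b_t$ always equals the original prefix product.

If $a_t=1$, then $c_t=c_{t-1}$ and $a_t'=1$. So dead positions stay dead.

Call a live position a *hit* if its rank is even, say $2i$, and its letter is $\theta(i\bmod K)$. At a hit, $c_{t-1}$ and $c_t$ use the same $g=a_t$. Hence $c_t=c_{t-1}a_t$, and the position dies.

**A block that halves the live positions.** We claim that some $T$ schedules, applied in turn, kill at least half of any $K$ consecutive live positions, on every input.

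The evolution of such a window is determined by the schedules and a *scenario*. A scenario lists the window's $K$ initial letters and, for each layer, the counts modulo $P$ just before the window. There are at most $k^KP^{kT}$ scenarios, whether or not they arise from an actual input.

Fix a scenario, take $K$ divisible by $4$, and draw all schedule entries independently and uniformly. Condition on the schedules of earlier layers. If more than $K/2$ positions of the window are live, their ranks are consecutive, so at least $K/4$ of them are even. These consult distinct entries of the new schedule. Each is therefore a hit independently, with probability at least $1/k$. The number $X$ of hits in this layer satisfies
$$\mathbb E\,2^{-X}\le\Big(1-\frac1{2k}\Big)^{K/4}\le e^{-K/(8k)}.$$

If more than $K/2$ positions survive all $T$ layers, then this estimate applies at every layer, and there are fewer than $K/2$ hits in total. Iterated conditioning and Markov's inequality bound the probability of this event by $2^{K/2}e^{-TK/(8k)}$.

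Choose $K$ so large that $(2Kk)^k\le e^{K/(16k)}$, and put $T=\lceil16k\ln(2k)\rceil$. The probability that some scenario fails is at most
$$k^KP^{kT}\,2^{K/2}e^{-TK/(8k)}\le(\sqrt2\,k)^Ke^{-TK/(16k)}\le2^{-K/2}<1.$$
So suitable schedules exist, and they depend only on $G$.

**Iteration.** Split the live positions into consecutive windows of $K$ and a remainder. One block of $T$ layers reduces their number from $\lambda$ to at most $(\lambda+K)/2$. After $\lceil\log_2n\rceil$ repetitions, at most $K+1$ remain.

One further layer computes their ranks. Another counts the indicators of the finitely many (rank, letter) pairs. Position $t$ then knows the ordered list of live letters in its prefix. Their product times $b_t$ is the answer. ∎

**Solvable groups.** Suppose all current letters lie in a subgroup $H$. Counts determine their prefix product in the abelian group $H/[H,H]$. Let $c_t$ be a fixed representative of that coset, with the identity coset represented by $1$. Then every $a_t'=c_{t-1}a_tc_t^{-1}$ lies in $[H,H]$. By (4), a solvable group therefore needs only as many uniform layers as its derived length.
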